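# Inductive Subvalue Maps as Proof Outlines: A Short Soundness Proof for Hybrid Game Control Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabra, Laurent, Mitsch and Platzer represent control envelopes for hybrid games by *inductive subvalue maps*. Their soundness theorem says that a player who starts in the map's initial region, and follows the map in any way, can still win by continuing to follow it. This paper gives a short proof of that theorem for all games of differential game logic (dGL). One induction attaches Hoare triples to each subgame, and these triples compose along a branch of the syntax tree. A second induction shows that the exact winning regions form the pointwise greatest inductive map for a given goal. In the permissiveness ordering as originally printed, this map dominates every inductive map for that goal that is dominated by any map at all. A counterexample shows that this proviso is necessary.

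## 1 Introduction

A hybrid game models a controller, Angel, who acts against an environment, Demon, through discrete programs and differential equations. A control envelope tells Angel which actions she may take. Kabra, Laurent, Mitsch and Platzer [1] describe an envelope by attaching a formula to every subgame. The correctness of this representation rests on their Theorem 6.1. If the formulas satisfy certain local conditions and play starts in the initial region, then *every* compliant way of reaching a subgame leaves Angel *some* compliant way of winning.

The proof in [1] is an induction on the game, with a further case split on the position of the subgame. It depends on four more inductions:

- existential projections can be won;
- universal projections can be won;
- existential projection is a refinement;
- inductive maps are subvalue maps.

This paper cuts the claim at the formula attached to the subgame. Each half is then a sequential composition of Hoare triples from a single lemma. That lemma mentions no prefixes or suffixes, and it never compares a projected game with the original. No result of [1] is assumed. The contributions are:

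1. A short proof of the soundness theorem, with its statement unchanged (Section 6).
2. A proof that the model predictive map is the pointwise greatest inductive map compatible with a goal (Section 7). This removes a circular step from [1] and determines when maximality holds in the ordering printed there.

## 2 Differential Game Logic

The games of dGL [2] are

$$\beta ::= x:=e \mid\ ?Q \mid\ !Q \mid m \mid m^d \mid \gamma;\delta \mid \gamma\cup\delta \mid \gamma\cap\delta \mid \gamma^* \mid \gamma^\times .$$

Here $m$ is an *Angelic move*, either $x:=*$ or $\{x'=f(x)\ \&\ Q\}$. The game $m^d$ is the same move with Demon choosing the value or duration. We identify a formula with the set of states that satisfy it, and write $\top$ for the set of all states.

Angel's winning region for the goal $X$ is $\langle\beta\rangle X$. A state lies in $\langle x:=e\rangle X$ if its update lies in $X$. It lies in $\langle m\rangle X$ if some outcome of $m$ lies in $X$, and in $\langle m^d\rangle X$ if all outcomes do. With $\mu$ and $\nu$ for least and greatest fixed points, the other clauses are

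$$\begin{aligned}
\langle ?Q\rangle X&=Q\cap X, & \langle !Q\rangle X&=Q^{c}\cup X,\\
\langle\gamma\cup\delta\rangle X&=\langle\gamma\rangle X\cup\langle\delta\rangle X, & \langle\gamma\cap\delta\rangle X&=\langle\gamma\rangle X\cap\langle\delta\rangle X,\\
\langle\gamma^*\rangle X&=\mu Z.\,X\cup\langle\gamma\rangle Z, & \langle\gamma^\times\rangle X&=\nu Z.\,X\cap\langle\gamma\rangle Z,\\
\langle\gamma;\delta\rangle X&=\langle\gamma\rangle\langle\delta\rangle X.
\end{aligned}$$

The empty game has $\langle\mathsf{skip}\rangle X=X$. We write $\equiv$ for games that have the same winning region for every goal.

Recall the Knaster–Tarski theorem [3]. For a monotone operator $F$ on sets, $\mu F$ is the least $Z$ with $F(Z)\subseteq Z$, and $\nu F$ is the greatest $Z$ with $Z\subseteq F(Z)$. Hence every clause above is monotone in $X$ and in the operators $\langle\gamma\rangle$ and $\langle\delta\rangle$. In particular:

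- **(mon)** Inserting Angel tests $?Q$ into a game can only shrink its winning regions. Strengthening Demon tests $!Q$ can only enlarge them.

The triple $\{P\}\,\beta\,\{Q\}$ means $P\subseteq\langle\beta\rangle Q$. We freely shrink preconditions and enlarge postconditions, and we use three rules.

- **(seq)** $\{P\}\,\gamma\,\{Q\}$ and $\{Q\}\,\delta\,\{R\}$ give $\{P\}\,\gamma;\delta\,\{R\}$, by monotonicity.
- **(inv)** $\{P\}\,\gamma\,\{P\}$ gives $\{P\}\,\gamma^\times\,\{P\}$, since $P\subseteq P\cap\langle\gamma\rangle P$.
- **(guard)** $\{P\}\,?P\,\{P\}$ and $\{\top\}\,!P\,\{P\}$, by the clauses for tests.

We treat Angel only. Exchanging the two players' constructs in $\alpha$ gives a game $\bar\alpha$ such that Demon's winning region $[\alpha]X$ is $\langle\bar\alpha\rangle X$. So each result has a mirror image for Demon.

## 3 Overview

Consider the game $(x:=x+1\ \cup\ x:=x-1)^*$ with goal $x\ge0$, from [1, Appendix B]. Attach $\top$ to every subgame, so that both branches are always allowed and exiting is allowed when $x\geq 0$. Angel may decrement for as long as she likes. Soundness asserts that a compliant win remains available wherever this takes her. It does not assert that every compliant play terminates.

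*Soundness.* In general, a map $S$ assigns a formula to each subgame $\beta$ of the overall game $\alpha$. Let $\beta^+$ be the point where control goes when $\beta$ ends. The proof walks down the syntax tree from $\alpha$ to $\beta$ and then back up:

$$\underbrace{S(\alpha)\to\cdots\to S(\beta)}_{\text{every compliant way in}}\qquad\underbrace{S(\beta)\to S(\beta^+)\to\cdots\to S(\mathsf{end})}_{\text{some compliant way out}}$$

Each arrow is a triple.

*Maximality.* Here one must show that guarding Angel's decisions by the exact winning regions costs her nothing. At her loops, it is not enough that the winning region remains a fixed point. In the example, blocking the left branch leaves $\top$ a fixed point, but the *least* fixed point drops to $x\ge0$. We therefore compare the guarded and unguarded games on all smaller goals at once.

Appendix A contains the proofs.

## 4 Prefixes and Suffixes

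Fix a game $\alpha$. A *subgame* is a node of its syntax tree, and $\mathsf{end}$ is one extra symbol. The definitions in Sections 4–6 are those of [1], with the recursions unfolded.

**Definition 1 (Successor).** Put $\alpha^+=\mathsf{end}$. The children of a subgame $\beta$ have the following successors.

- If $\beta=\gamma;\delta$, then $\gamma^+=\delta$ and $\delta^+=\beta^+$.
- If $\beta$ is $\gamma\cup\delta$ or $\gamma\cap\delta$, then $\gamma^+=\delta^+=\beta^+$.
- If $\beta$ is $\gamma^*$ or $\gamma^\times$, then $\gamma^+=\beta$.

**Definition 2 (Prefix and suffix).** Each edge of the syntax tree has a left piece $\lambda$ and a right piece $\rho$.

| Edge | $\lambda$ | $\rho$ |
|---|---|---|
| from $\gamma;\delta$ to $\gamma$ | $\mathsf{skip}$ | $\delta$ |
| from $\gamma;\delta$ to $\delta$ | $\gamma$ | $\mathsf{skip}$ |
| from a choice to a branch | $\mathsf{skip}$ | $\mathsf{skip}$ |
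| from a loop $\eta$ to its body | $\eta$ | $\eta$ |

Number the edges from $\alpha$ down to $\beta$ by $1,\dots,n$. Let $\ell$ be $\beta$ if $\beta$ is a loop, and $\mathsf{skip}$ otherwise. The *prefix* and *suffix* at $\beta$ are

$$\alpha_{:\beta}=\lambda_1;\dots;\lambda_n;\ell,\qquad\qquad \alpha_{\beta:}=\beta;\rho_n;\dots;\rho_1 .$$

Also put $\alpha_{:\mathsf{end}}=\alpha$ and $\alpha_{\mathsf{end}:}=\mathsf{skip}$.

## 5 Subvalue Maps

**Definition 3 (Subvalue map).** A *map* $S$ assigns a formula to each subgame and to $\mathsf{end}$. It is *compatible* with a goal $\phi$ if $S(\mathsf{end})\subseteq\phi$. It is a *subvalue map* if $S(\beta)\subseteq\langle\alpha_{\beta:}\rangle S(\mathsf{end})$ for every subgame $\beta$.

Two derived games express compliance with $S$. In the *existential projection* $\alpha^\exists$, Angel makes her own decisions and must respect $S$. In the *universal projection* $\alpha^\forall$, Demon makes those decisions for her under the same restriction.

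**Definition 4 (Projections).**

| $\beta$ | $\beta^\exists$ | $\beta^\forall$ |
|---|---|---|
| $m$ | $m;\,?S(\beta^+)$ | $m^d;\,!S(\beta^+)$ |
| $\gamma\cup\delta$ | $(?S(\gamma);\gamma^\exists)\cup(?S(\delta);\delta^\exists)$ | $(!S(\gamma);\gamma^\forall)\cap(!S(\delta);\delta^\forall)$ |
| $\gamma^*$ | $(?S(\gamma);\gamma^\exists)^*;\,?S(\beta^+)$ | $(!S(\gamma);\gamma^\forall)^\times;\,!S(\beta^+)$ |

Both projections leave all other atoms unchanged and commute with $;$, $\cap$ and $^\times$.

In a projected game, the name $\beta$ refers to the image of $\beta$'s own operator. For $m$ and $\gamma^*$, this is the factor before the trailing test.

In [1], the entry at $\mathsf{end}$ is overwritten during recursive calls. These updates follow the rules of Definition 1, so the entry on arrival at $\beta$ is $S(\beta^+)$. We can therefore keep one map fixed throughout.

## 6 Inductive Subvalue Maps

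**Definition 5 (Inductive map).** A map $S$ is *inductive* if every subgame $\beta$ satisfies its condition below.

| $\beta$ | Condition |
|---|---|
| atom | $S(\beta)\subseteq\langle\beta\rangle S(\beta^+)$ |
| $\gamma;\delta$ | $S(\beta)\subseteq S(\gamma)$ |
| $\gamma\cap\delta$ | $S(\beta)\subseteq S(\gamma)\cap S(\delta)$ |
| $\gamma\cup\delta$ | $S(\beta)\subseteq S(\gamma)\cup S(\delta)$ |
| $\gamma^\times$ | $S(\beta)\subseteq S(\gamma)\cap S(\beta^+)$ |
| $\gamma^*$ | $S(\beta)\subseteq\langle\beta^\exists\rangle S(\beta^+)$ |

**Theorem 1 (Soundness).** *Let $S$ be an inductive map for $\alpha$ that is compatible with $\phi$. Let $\beta$ be a subgame or $\mathsf{end}$. Then*

$$\{S(\alpha)\}\ (\alpha^\forall)_{:\beta}\ \{S(\beta)\}\qquad\text{and}\qquad\{S(\beta)\}\ (\alpha^\exists)_{\beta:}\ \{S(\mathsf{end})\}.$$

*In particular,*

$$S(\alpha)\models\big\langle(\alpha^\forall)_{:\beta}\big\rangle\big\langle(\alpha^\exists)_{\beta:}\big\rangle\phi .$$

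The last line is Theorem 6.1 of [1].

*Remark (Synthesis).* Algorithm 1 of [1] computes $S$ recursively. Given a subgame $\beta$ and a goal $\psi$, it chooses $S(\beta)$ to satisfy the condition of Definition 5 with $\psi$ in place of $S(\beta^+)$. It passes goals to the children as in Definition 1, with one exception: the body of an Angel loop receives $S(\beta)\lor\psi$.

Suppose that $\psi\subseteq S(\beta)$ at every Angel loop, which one can arrange by adding $\psi$ as a disjunct to each invariant candidate. Then the goal at every $\beta$ is $S(\beta^+)$, so any output is inductive. Some such proviso is needed. For $(x:=x)^*$ with goal $\top$, the candidate $\bot$ is accepted and the body is assigned $\top$, which violates the condition for atoms.

## 7 Maximal Solution

The *model predictive map* for $\phi$ is $M(\beta)=\langle\alpha_{\beta:}\rangle\phi$. In particular, $M(\mathsf{end})=\phi$.

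**Theorem 2 (Greatest inductive map).** *For every game $\alpha$ and goal $\phi$:*

1. *Every inductive map is a subvalue map.*
2. *Every subvalue map $S$ compatible with $\phi$ satisfies $S(\beta)\subseteq M(\beta)$ at all subgames and at $\mathsf{end}$.*
3. *$M$ is inductive.*

*Thus $M$ is the pointwise greatest inductive map compatible with $\phi$.*

The guarantee that [1] proves separately for non-inductive maps follows by comparison with $M$.

**Corollary 3 (Staying in the winning region).** *If $S$ is a subvalue map compatible with $\phi$, then $S(\alpha)\models\langle(\alpha^\forall)_{:\beta}\rangle\langle\alpha_{\beta:}\rangle\phi$ for every subgame $\beta$.*

The maximality theorem of [1] is stated for an ordering meant to relax pointwise inclusion by ignoring unreachable states. As printed, $T\sqsupseteq S$ requires $\langle\pi_\beta\rangle(S(\beta)\to T(\beta))$ to be valid at all subgames and at $\mathsf{end}$. Here $\pi_\beta$ is the universal projection of $\alpha_{:\beta}$ with respect to $S$, and $\pi_{\mathsf{end}}=\alpha^\forall$.

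With this definition, the statement "$M\sqsupseteq S$ for all inductive $S$ compatible with $\phi$" is false. For $\alpha={?(x>0)}$ we have $\pi_{\mathsf{end}}=\alpha$, and no formula $\langle\alpha\rangle\psi$ holds at $x=0$. So even $M\sqsupseteq M$ fails. The proof in [1] passes from pointwise inclusion to $\sqsupseteq$ by Gödel generalization, which this example shows to be unsound for games. The next corollary gives the exact scope of the printed statement and a repair that works for all games.

**Corollary 4 (Permissiveness).** *Let $S$ be inductive and compatible with $\phi$.*

1. *$M\sqsupseteq S$ holds if and only if $T\sqsupseteq S$ holds for some map $T$. This is the case whenever $\alpha$ has no Angel tests.*
2. *For every $\alpha$, the comparison holds when it starts in $S(\alpha)$ and follows the prefixes of Theorem 1. That is, $S(\alpha)\models\langle(\alpha^\forall)_{:\beta}\rangle(S(\beta)\to M(\beta))$ at all subgames and at $\mathsf{end}$.*

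## 8 Related Work

- *Subvalue maps*, their projections, and the soundness and maximality statements are due to Kabra, Laurent, Mitsch and Platzer [1]. Their auxiliary lemmas already assert that each projection of an inductive map can be won. Lemma 5 below obtains both facts in one direct induction. Later work [4] applies their framework to synthesis guided by language models. I know of no earlier proof of the soundness theorem other than the one in [1].
- *Inductive assertions and proof outlines* go back to Floyd [5], Hoare [6], and Owicki and Gries [7]. The first triple of Theorem 1 is a game version of the strong soundness of proof outlines [8], which says that an assertion holds whenever control reaches it. That classical viewpoint is the source of the simplification here.
- *Angelic and demonic choice* are treated through monotone predicate transformers by Back and von Wright [9]. Lemma 6 is in the spirit of their propagation of assertions. Celiku and von Wright [10] and Mamouras [11] derive implementations of Angel's choices from Hoare-style proofs.
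- *Guards computed from weakest preconditions* are used, in quantitative form, by Batz, Biskup, Katoen and Winkler [12] to obtain permissive strategies for probabilistic programs.

## 9 Conclusion

An inductive subvalue map is a proof outline for both of its projections, and soundness follows by reading that outline along one branch of the syntax tree. Pointwise maximality takes one further fixed-point argument. The proofs of Theorems 1 and 2 use nothing about assignments or differential equations beyond monotonicity and $\langle m^d\rangle\top=\top$.

## A Proofs

### A.1 Soundness

Let $L_\beta$ be $(\gamma^\forall)^\times$ if $\beta=\gamma^\times$, and $(!S(\gamma);\gamma^\forall)^\times$ if $\beta=\gamma^*$. For all other subgames, let $L_\beta=\mathsf{skip}$.

**Lemma 5 (Local triples).** *If $S$ is inductive, then for every subgame $\beta$ and each $\bullet\in\{\exists,\forall\}$,*

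$$\{S(\beta)\}\ \beta^\bullet\ \{S(\beta^+)\}\qquad\text{and}\qquad\{S(\beta)\}\ L_\beta\ \{S(\beta)\}.$$

*Proof.* Use induction on $\beta$, and write $P=S(\beta)$ and $Q=S(\beta^+)$. The second triple needs proof only for loops.

- *Atoms.* For an Angelic move, $\langle m;?Q\rangle Q=\langle m\rangle Q\supseteq P$ and $\langle m^d;!Q\rangle Q=\langle m^d\rangle\top=\top$. For any other atom, the triple is the condition of Definition 5.
- *$\gamma;\delta$.* We have $P\subseteq S(\gamma)$. Apply (seq) to the hypotheses $\{S(\gamma)\}\,\gamma^\bullet\,\{S(\delta)\}$ and $\{S(\delta)\}\,\delta^\bullet\,\{Q\}$.
- *$\gamma\cap\delta$.* We have $P\subseteq S(\gamma)\cap S(\delta)\subseteq\langle\gamma^\bullet\rangle Q\cap\langle\delta^\bullet\rangle Q$.
- *$\gamma\cup\delta$.* Apply (guard), (seq) and the hypothesis in each branch. This gives $\langle\beta^\exists\rangle Q\supseteq S(\gamma)\cup S(\delta)\supseteq P$ and $\langle\beta^\forall\rangle Q=\top$.
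- *$\gamma^\times$.* We have $P\subseteq S(\gamma)\subseteq\langle\gamma^\bullet\rangle P$, so (inv) gives $\{P\}\,(\gamma^\bullet)^\times\,\{P\}$. Since $P\subseteq Q$, both triples follow.
- *$\gamma^*$.* The triple for $\beta^\exists$ is the condition of Definition 5. By (guard), (seq) and the hypothesis, $\{\top\}\ !S(\gamma);\gamma^\forall\ \{P\}$. So (inv) gives $\{P\}\,L_\beta\,\{P\}$. Composing with $\{\top\}\,!Q\,\{Q\}$ gives the triple for $\beta^\forall$. ∎

*Proof of Theorem 1.* For $\beta=\mathsf{end}$, the first triple is Lemma 5 for $\alpha$ and the second is trivial. So let $\beta$ be a subgame.

Consider an edge of $\alpha$ from a parent $\eta$ to a child $\kappa$. By Definitions 2 and 4, descending from $\eta^\forall$ to $\kappa^\forall$ contributes the left piece $\lambda$ in the table below. Descending from $\eta^\exists$ to $\kappa^\exists$ contributes the right piece $\rho$. Redundant $\mathsf{skip}$s are omitted.

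| | $\eta$ | $\kappa$ | $\lambda$ in $\alpha^\forall$ | $\rho$ in $\alpha^\exists$ |
|---|---|---|---|---|
| 1 | $\gamma;\delta$ | $\gamma$ | $\mathsf{skip}$ | $\delta^\exists$ |
| 2 | $\gamma;\delta$ | $\delta$ | $\gamma^\forall$ | $\mathsf{skip}$ |
| 3 | $\gamma\cap\delta$ | either | $\mathsf{skip}$ | $\mathsf{skip}$ |
| 4 | $\gamma\cup\delta$ | either | $!S(\kappa)$ | $\mathsf{skip}$ |
| 5 | $\gamma^\times$ | $\gamma$ | $L_\eta$ | $\eta^\exists$ |
| 6 | $\gamma^*$ | $\gamma$ | $L_\eta;\,!S(\kappa)$ | $\eta^\exists$ |

Every row satisfies

$$\{S(\eta)\}\ \lambda\ \{S(\kappa)\}\qquad\text{and}\qquad\{S(\kappa^+)\}\ \rho\ \{S(\eta^+)\}.\tag{1}$$

For the left triple, recall that $L_\eta$ preserves $S(\eta)$. Rows 1, 3 and 5 then follow from $S(\eta)\subseteq S(\kappa)$, and rows 4 and 6 from (guard). Row 2 follows from $S(\eta)\subseteq S(\gamma)$ and Lemma 5 for $\gamma$. The right triple is Lemma 5 for $\delta$ in row 1, and Lemma 5 for $\eta$ in rows 5 and 6. In rows 2–4 it holds because $\kappa^+=\eta^+$.

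Let $\lambda_i,\rho_i$ be these pieces along the path from $\alpha$ to $\beta$. The prefix at $\beta$ inside $\beta^\forall$ is $L_\beta$, and the suffix at $\beta$ inside $\beta^\exists$ is all of $\beta^\exists$. Therefore

$$(\alpha^\forall)_{:\beta}\equiv\lambda_1;\dots;\lambda_n;L_\beta,\qquad\qquad(\alpha^\exists)_{\beta:}\equiv\beta^\exists;\rho_n;\dots;\rho_1 .$$

By (1), Lemma 5 and (seq), the first game leads from $S(\alpha)$ to $S(\beta)$. The second leads from $S(\beta)$ to $S(\alpha^+)=S(\mathsf{end})\subseteq\phi$. ∎

### A.2 Maximality

First observe that $\alpha_{\beta:}\equiv\beta;\alpha_{\beta^+:}$. To see this, ascend from $\beta$, with the pieces $\rho_i$ of Definition 2. An edge into a choice branch or into the second half of a sequence contributes $\mathsf{skip}$ and preserves the successor. If all edges are of this kind, then $\beta^+=\mathsf{end}$. Otherwise, let $i$ be the first other edge met. Then $\beta^+$ is the subgame $\rho_i$, whose suffix is equivalent to $\rho_i;\dots;\rho_1$. Consequently,

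$$M(\beta)=\langle\beta\rangle M(\beta^+).\tag{2}$$

**Lemma 6 (Exact guards are redundant).** *Take projections with respect to $M$. For every subgame $\beta$ and every set $X\subseteq M(\beta^+)$, we have $\langle\beta^\exists\rangle X=\langle\beta\rangle X$.*

*Proof.* Use induction on $\beta$. A trailing test $?M(\beta^+)$ leaves $X$ unchanged, which settles the atoms. For a child $\kappa$ of $\beta$ and any $Y\subseteq M(\kappa^+)$, equation (2) gives $\langle\kappa\rangle Y\subseteq M(\kappa)$. With the hypothesis, this yields

$$\langle ?M(\kappa);\kappa^\exists\rangle Y=\langle\kappa^\exists\rangle Y=\langle\kappa\rangle Y.\tag{3}$$

For either choice, apply (3) to both branches with $Y=X$. For $\gamma;\delta$, apply it to $\delta$ with $Y=X$, and then to $\gamma$ with $Y=\langle\delta\rangle X\subseteq M(\delta)$.

For either loop, the body has successor $\beta$. So by (3), the two operators whose fixed points define $\langle\beta^\exists\rangle X$ and $\langle\beta\rangle X$ agree on subsets of $M(\beta)$. By (mon) and (2),

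$$\langle\beta^\exists\rangle X\subseteq\langle\beta\rangle X\subseteq M(\beta).$$

Hence each of the two regions is a fixed point of both operators. They are the respective least fixed points, or the respective greatest ones, so they coincide. ∎

*Proof of Theorem 2.* For part 1, let $S$ be inductive. Up to $\equiv$, the game $(\alpha^\exists)_{\beta:}$ is $\alpha_{\beta:}$ with Angel tests inserted. So the second triple of Theorem 1 and (mon) give $S(\beta)\subseteq\langle\alpha_{\beta:}\rangle S(\mathsf{end})$.

Part 2 follows from $S(\mathsf{end})\subseteq\phi$ by monotonicity.

For part 3, check the rows of Definition 5.

- For atoms, the condition is (2).
- For $\gamma;\delta$, $\gamma\cap\delta$ and $\gamma\cup\delta$, apply (2) to $\beta$ and its children. This shows that $M(\beta)$ equals $M(\gamma)$, $M(\gamma)\cap M(\delta)$ and $M(\gamma)\cup M(\delta)$, respectively.
- For $\gamma^\times$, the fixed-point equation gives $M(\beta)=M(\beta^+)\cap\langle\gamma\rangle M(\beta)=M(\beta^+)\cap M(\gamma)$.
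- For $\gamma^*$, equation (2) and Lemma 6 give $M(\beta)=\langle\beta^\exists\rangle M(\beta^+)$. ∎

*Proof of Corollary 3.* Theorem 1 applies to $M$. It gives $\{M(\alpha)\}\,(\alpha^\forall)_{:\beta}\,\{M(\beta)\}$ for the projection with respect to $M$. Since $S$ is pointwise contained in $M$, projecting with respect to $S$ only strengthens Demon tests. The triple therefore survives by (mon). Finally, $S(\alpha)\subseteq M(\alpha)$ and $M(\beta)=\langle\alpha_{\beta:}\rangle\phi$. ∎

*Proof of Corollary 4.* By Theorem 2, the formula $S(\beta)\to M(\beta)$ denotes $\top$. Part 2 thus follows from the first triple of Theorem 1.

For the same reason, $M\sqsupseteq S$ says exactly that every $\langle\pi_\beta\rangle\top$ is valid. By monotonicity, this follows from $T\sqsupseteq S$ for any $T$. For the converse, take $T=M$. If $\alpha$ has no Angel tests, then $\pi_\beta$ is built from $\mathsf{skip}$, assignments, $m^d$ and Demon tests using $;$, $\cap$ and $^\times$. Every such game maps $\top$ to $\top$. ∎
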